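# A Kiefer–Wolfowitz Theorem for Convex Classes and the Entropy Rates of Interactive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that for convex function classes, the metric entropy that governs supervised learning also governs exploration. If a convex class has $L_2$ entropy at most $d$ at scale $\epsilon$ under every distribution, then it has a design on $\mathcal O(d)$ points with F-condition number $\mathcal O(d)$, at regularization $\mathcal O(d\epsilon^2)$. The previous general bound was exponential in the entropy. We then introduce the *spectral design*, which gives every convex class of entropy $\epsilon^{-p}$, $p<1$, a Fourier-like basis on an arbitrary design space. These tools determine, up to logarithmic factors, the worst-case rates for *simultaneous confidence bands, bandits and contextual bandits*. In particular, the bandit regret is $T^{(2+3p)/(4+2p)}$ for $p\le 2/3$, is $T^{1/(2-p)}$ for $2/3\le p<1$, and is linear for $p\ge1$. No bound depends on the number of actions.

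## 1. Introduction

The theorem of Kiefer & Wolfowitz (1960) makes linear experimental design a general-purpose tool. On any design space, a $d$-dimensional linear class has a design under which the squared error at every point is at most $d$ times the mean squared error. The dimension, which measures the cost of estimation, therefore also bounds the cost of exploration.

For non-linear classes the two costs are treated separately. Estimation is governed by metric entropy (Yang & Barron, 1999; Rakhlin et al., 2017). Guarantees for exploration assume that a second quantity is small, such as the eluder dimension (Russo & Van Roy, 2013) or the Decision-Estimation Coefficient (Foster et al., 2021). That assumption must be verified class by class.

Agarwal et al. (2024) extended G-optimal design to non-linear classes through the *F-condition number*. They noted that it tracks the log covering number for linear and Hölder classes. Their general bound, however, is the covering number itself, and indicators of single points show that this is unavoidable. This leaves a basic question: when does a class that is easy to estimate admit a good design?

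We answer this question for convex classes. There is a sharp threshold at entropy $1/\epsilon$, and below it entropy alone determines the worst-case cost of exploration. Our contributions are the following.

- We prove a **Kiefer–Wolfowitz theorem for convex classes** (Theorem 3.1). Entropy bounds the F-condition number, the support of the design, the number of greedy steps needed to find it, and the eluder dimension.
- We introduce the **spectral design** (Theorem 4.2). It satisfies a Kiefer–Wolfowitz inequality at all scales simultaneously, and it controls how much of the class lies at each scale.
- We obtain **matching upper and lower bounds** for confidence bands, bandits and contextual bandits (Table 1). The first two have a phase transition at $p=2/3$, in addition to the threshold at $p=1$.
- We deduce that **fast supervised learning implies bandit learning** (Corollary 5.3). A convex class with distribution-free regression risk $\mathcal O(n^{-r})$, $r>2/3$, has sublinear regret. The value $2/3$ cannot be lowered.

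| Entropy $\epsilon^{-p}$ | F-condition number | Eluder dimension | Band width | Bandit regret | Contextual regret |
|---|---|---|---|---|---|
| $0<p\le\frac23$ | $\epsilon_0^{-\frac p{2-p}}$ | $\sigma^{-\frac p{1-p}}$ | $n^{-\frac{2-p}{4+2p}}$ | $T^{\frac{2+3p}{4+2p}}$ | $T^{\frac1{2-p}}(\log N)^{\frac{1-p}{2-p}}$ |
| $\frac23\le p<1$ | $\epsilon_0^{-\frac p{2-p}}$ | $\sigma^{-\frac p{1-p}}$ | $n^{-\frac{1-p}{2-p}}$ | $T^{\frac1{2-p}}$ | $T^{\frac1{2-p}}(\log N)^{\frac{1-p}{2-p}}$ |
| $p\ge1$ | $\epsilon_0^{-1}$ | unbounded | $1$ | $T$ | $T$ |

*Table 1.* Worst-case values over convex classes. The first two columns are tight up to constants, and the others up to logarithmic factors. Here $\epsilon_0$ is the regularization, $\sigma$ the eluder scale, $n$ the sample size and $T$ the horizon. In the last column the reward class has $N$ elements, and the entropy condition applies to its convex hull at each context.

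Related work and the origins of our techniques are discussed in Appendix A.

## 2. Preliminaries

Let $\mathcal X$ be a finite design space and $\mathcal F\subset[-1,1]^{\mathcal X}$ a known compact class. Remark 3.3 removes the finiteness. Querying $x$ returns $y=f^\star(x)+\xi$ for an unknown $f^\star\in\mathcal F$. The noise is drawn afresh from a zero-mean $1$-sub-Gaussian law that may depend on $x$. Our lower bounds use standard Gaussian noise.

Write $\mathcal{DF}=\mathcal F-\mathcal F$, which is symmetric and convex when $\mathcal F$ is convex. For a design $\rho\in\mathcal P(\mathcal X)$, let $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ be the inner product and norm of $L_2(\rho)$.

**F-condition number.** For $\epsilon_0>0$, Agarwal et al. (2024) define
$$\mathcal V(\mathcal F,\rho;\epsilon_0)=\sup_{h\in\mathcal{DF}}\frac{\|h\|_\infty^2}{\epsilon_0+\|h\|_\rho^2},\qquad \mathcal V^*(\mathcal F;\epsilon_0)=\min_\rho\mathcal V(\mathcal F,\rho;\epsilon_0).$$
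Their greedy algorithm with $J$ steps returns the uniform distribution on the points
$$x_t\in\operatorname*{argmax}_{x}\ \sup_{h\in\mathcal{DF}}\frac{h(x)^2}{J\epsilon_0+\sum_{s<t}h(x_s)^2},\qquad t=1,\dots,J.\tag{1}$$

**Eluder dimension.** Points $x_1,\dots,x_J$ form an *eluder sequence at scale* $\sigma$ if there are $h_1,\dots,h_J\in\mathcal{DF}$ with
$$|h_j(x_j)|>\sigma\quad\text{and}\quad\sum_{i<j}h_j(x_i)^2\le\sigma^2\quad\text{for all }j.$$
The eluder dimension $\mathrm{dimE}(\mathcal F;\sigma)$ is the greatest length of such a sequence at any scale $\sigma'\ge\sigma$.

**Entropy.** We use the uniform $L_2$ entropy
$$\mathcal H(\mathcal F,\epsilon)=\sup_{\mu\in\mathcal P(\mathcal X)}\log\mathcal N(\mathcal F,\|\cdot\|_\mu,\epsilon),$$
where $\mathcal N$ is the covering number with arbitrary centers. It is at most the sup-norm entropy and can be much smaller.

**Definition 2.1.** $\mathfrak C_p$ is the family of convex classes, on all finite design spaces, such that $\mathcal H(\mathcal F,\epsilon)\le\epsilon^{-p}$ for every $\epsilon>0$.

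A constant factor in the entropy bound can be removed by rescaling. The family $\mathfrak C_p$ is closed under restriction to subsets of $\mathcal X$.

**Notation.** The Gaussian width of $S\subset\mathbb R^k$ is $w(S)=\mathbb E\sup_{u\in S}\langle g,u\rangle$, with $g$ standard Gaussian. Constants $c,C$ are universal. Constants $c_p,C_p$, and those in $\mathcal O_p$ and $\Omega_p$, depend only on $p$. The notation $\widetilde{\mathcal O}$ also hides powers of $\log T$ or of the logarithm of the inverse accuracy. It never hides a dependence on $|\mathcal X|$.

## 3. Experimental Design for Convex Classes

We first bound the F-condition number by the entropy (Section 3.1), and then give the extremal examples (Section 3.2).

### 3.1. Entropy Bounds the F-condition Number

The result needs the entropy at only one scale.

**Theorem 3.1.** *Let $\mathcal F$ be convex, let $\epsilon>0$, and let $d\ge1$ be an integer with $\mathcal H(\mathcal F,\epsilon)\le d$. Then:*

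*(a) $\mathrm{dimE}(\mathcal F;90d\epsilon)<120d$.*

*(b) With $J=120d$ and $\epsilon_0=68d\epsilon^2$, the greedy design (1) satisfies $\mathcal V(\mathcal F,\rho;\epsilon_0)\le120d$. In particular,*
$$\|h\|_\infty\le 11\sqrt d\,\|h\|_\rho+91\,d\epsilon\qquad\text{for all }h\in\mathcal{DF}.\tag{2}$$

Inequality (2) is the Kiefer–Wolfowitz bound with entropy in place of dimension. Its additive term vanishes as $\epsilon\to0$ whenever $\mathcal H(\mathcal F,\epsilon)=o(1/\epsilon)$. Taking $\epsilon=d^{-1/p}$ and solving for $d$ gives the following.

**Corollary 3.2.** *Let $p\in(0,1)$, $\mathcal F\in\mathfrak C_p$ and $\epsilon_0,\sigma\in(0,1]$. Then*
$$\mathcal V^*(\mathcal F;\epsilon_0)=\mathcal O_p\big(\epsilon_0^{-p/(2-p)}\big),\qquad \mathrm{dimE}(\mathcal F;\sigma)=\mathcal O_p\big(\sigma^{-p/(1-p)}\big).$$
*Moreover, some design satisfies $\|h\|_\infty\le\sigma+\sqrt V\|h\|_\rho$ on $\mathcal{DF}$, with $V=\mathcal O_p(\sigma^{-p/(1-p)})$.*

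**Remark 3.3** (Infinite design spaces). The proof of Theorem 3.1(a) holds on any set $\mathcal X$, with $\mu$ ranging over finitely supported distributions. Let $p<1$ and take a maximal eluder sequence at scale $\sigma$. A Euclidean $\sigma$-net of $\mathcal F$ on these points is then a finite sup-norm $\sigma$-net. Hence $\mathcal X$ splits into finitely many cells on which every $f\in\mathcal F$ varies by at most $3\sigma$. Since $\sigma$ is arbitrary, Theorems 5.1 and 5.2 extend to all design spaces.

### 3.2. Extremal Examples

Two families account for every entry of Table 1.

**Example 1** (Needles). On $\mathcal X=[m]$, let $\mathcal F^{\mathsf{ndl}}_{m,\tau}=\{f:\sum_x|f(x)|\le\tau\}$.

**Example 2** (Linear functions on a cube). On $\mathcal X=\{\pm1\}^k$, let $\mathcal F^{\mathsf{cube}}_{k,\tau}=\{x\mapsto\langle\theta,x\rangle:\|\theta\|_2\le\tau\}$.

**Lemma 3.4.** *There are constants $c,c_p\in(0,1]$ such that the following classes belong to $\mathfrak C_p$, for all $m$ and $k$:*

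*(a) $\mathcal F^{\mathsf{ndl}}_{m,\tau}$ with $\tau=c_pm^{1-1/p}$, if $p<1$. Here the entropy bound holds even in sup-norm.*

*(b) $\mathcal F^{\mathsf{ndl}}_{m,\tau}$ with $\tau=c$, if $p\ge1$.*

*(c) $\mathcal F^{\mathsf{cube}}_{k,\tau}$ with $\tau=c_pk^{-1/p}$, if $p<1$.*

The functions $\tau e_1,\dots,\tau e_m$ show that $\mathrm{dimE}(\mathcal F^{\mathsf{ndl}}_{m,\tau};\tau/2)\ge m$. Every design gives some point mass at most $1/m$, so also $\mathcal V^*(\mathcal F^{\mathsf{ndl}}_{m,\tau};\tau^2/m)\ge m/2$. Thus both exponents in Corollary 3.2 are sharp, and for $p\ge1$ the trivial bound $\mathcal V^*\le4/\epsilon_0$ has the right order.

Convexity cannot be dropped. Indicators of single points have entropy $\mathcal O(\log(2/\epsilon))$ and unbounded eluder dimension.

## 4. The Spectral Design

Theorem 3.1 does not by itself give the optimal statistical rates. Inserting the regression rate $\|h\|_\rho\approx n^{-1/(2+p)}$ into (2) yields a band of width $n^{-2(1-p)/(4-p^2)}$, which is polynomially wider than in Table 1. The loss occurs because the whole estimation error is multiplied by the condition number of the finest scale.

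To avoid it, we want to split the class into orthogonal components and estimate each with its own condition number. The design determines which components are orthogonal, while the components determine where the design must place mass. We choose both by solving one optimization problem.

### 4.1. The Criterion

Let $E=\mathrm{span}(\mathcal{DF})$ have dimension $D\ge1$, and let $g\sim N(0,I_D)$. Define
$$\mathcal M=\mathrm{cl}\,\big\{\mathbb E[\theta(g)g^\top]\ :\ \theta:\mathbb R^D\to\mathcal{DF}\text{ measurable}\big\}\subset\mathbb R^{\mathcal X\times D}.$$
For such a matrix $A$, the function $Ag$ is the best linear approximation of the random function $\theta(g)$. We view the rows $a_x\in\mathbb R^D$ of $A$ as features.

**Definition 4.1.** For $\beta>1$, let $q=1/(\beta+\frac12)$. A *spectral design of order $\beta$* is the first component of a maximizer, over $(\rho,A)\in\mathcal P(\mathcal X)\times\mathcal M$, of
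$$\Phi(\rho,A)=\operatorname{tr}\Big[\big(\mathbb E_{x\sim\rho}\,a_xa_x^\top\big)^{q/2}\Big].\tag{3}$$

For fixed features, (3) is a matrix-mean criterion in the style of Kiefer (1974). Here the features are optimized as well.

### 4.2. Guarantees at All Scales

**Theorem 4.2.** *Let $p\in(0,1)$, $\mathcal F\in\mathfrak C_p$ and $1<\beta<1/p$, and let $\rho$ be a spectral design of order $\beta$. There are a basis $\phi_1,\dots,\phi_D$ of $E$, orthonormal in $L_2(\rho)$, and weights $\omega_i>0$ summing to one, such that*
$$\sum_i\omega_i\,\phi_i(x)^2\le1\qquad\text{for all }x\in\mathcal X,\tag{4}$$
$$\mathbb E\sup_{h\in\mathcal{DF}}\sum_i g_i\,\omega_i^{1/2-\beta}\langle h,\phi_i\rangle_\rho\le B:=C_p\,(1/p-\beta)^{-(1/p+3/2)}.\tag{5}$$

One can read $1/\omega_i$ as the frequency of $\phi_i$. By (4), the frequencies up to $m$ span a linear class for which $\rho$ has G-design value at most $m$, for every $m$ at once. By (5), the part of the class at frequency about $m$ has Gaussian width at most $Bm^{1/2-\beta}$. The theorem thus provides an analogue of a Besov ball without assuming any geometry on $\mathcal X$.

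The threshold $p=1$ is visible in the proof. Moving mass $\delta$ in both $\rho$ and $A$ towards a neglected direction gains order $\delta^{3q/2}$ and costs $\mathcal O(\delta)$. The gain dominates when $q<2/3$, that is, when $\beta>1$.

## 5. Applications

Define
$$\alpha(p)=\min\Big\{\frac{2-p}{4+2p},\ \frac{1-p}{2-p}\Big\}\quad\text{for }p<1,\qquad\alpha(p)=0\quad\text{for }p\ge1.$$
The two expressions cross at $p=2/3$.

### 5.1. Simultaneous Confidence Bands

The learner must output a band that contains $f^\star$ at every point of $\mathcal X$. We sample from the spectral design and group the basis into dyadic frequency blocks. In each block, we project the empirical coefficients onto a net of the feasible coefficient vectors.

**Theorem 5.1.** *(a) Let $p\in(0,1)$, $\mathcal F\in\mathfrak C_p$ and $\epsilon,\delta\in(0,1/2]$. There are a design and an estimator that use $\widetilde{\mathcal O}(\epsilon^{-1/\alpha(p)})\log(1/\delta)$ i.i.d. queries and guarantee $\|\widehat f-f^\star\|_\infty\le\epsilon$ with probability at least $1-\delta$.*

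*(b) For every $p>0$ and $n\ge1$, there is $\mathcal F\in\mathfrak C_p$ on which every procedure with $n$ adaptive queries has $\sup_{f^\star\in\mathcal F}\mathbb E\|\widehat f-f^\star\|_\infty\ge c_pn^{-\alpha(p)}$.*

A non-adaptive design therefore attains the best worst-case exponent available to sequential procedures.

### 5.2. Structured Bandits

Now $\mathcal X$ is a set of actions, and the regret is $\mathbb E\sum_{t\le T}(\max_xf^\star(x)-f^\star(x_t))$. We run phased elimination, recomputing the spectral design on the surviving actions.

**Theorem 5.2.** *Let $p>0$. Every $\mathcal F\in\mathfrak C_p$ admits an algorithm with regret $\widetilde{\mathcal O}(T^{1-\alpha(p)})$. For every $T$, some $\mathcal F\in\mathfrak C_p$ has minimax regret at least $c_pT^{1-\alpha(p)}$.*

The theorem can be restated without any complexity measure.

**Corollary 5.3.** *Let $\mathcal F$ be convex and $r\in(2/3,1)$. Suppose that for every $\mu$ and $n$, some estimator based on $n$ samples from $\mu$ with standard Gaussian noise has $\sup_{f^\star}\mathbb E\|\widehat f-f^\star\|_\mu^2\le C_1n^{-r}$. Then $\mathcal F$ admits bandit regret*
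$$\widetilde{\mathcal O}\big(T^{\max\{3/2-r,\ r/(4r-2)\}}\big),$$
*with constants depending only on $r$ and $C_1$. For $r=2/3$, no sublinear bound holds.*

### 5.3. Contextual Bandits

In each round the learner sees a context $z_t$, possibly adversarial, and chooses an action $a_t$ from a finite set $\mathcal A$. The reward has mean $f^\star(z_t,a_t)$, where $f^\star$ lies in a finite class $\mathcal F$. Regret is measured against the best action for each context. Let $\mathcal F_z=\{f(z,\cdot):f\in\mathcal F\}$.

**Theorem 5.4.** *Let $p\in(0,1)$ and $N\ge2$. If $|\mathcal F|\le N$ and $\mathrm{conv}(\mathcal F_z)\in\mathfrak C_p$ for all $z$, then some algorithm has regret*
$$\widetilde{\mathcal O}\Big(T^{\frac1{2-p}}(\log N)^{\frac{1-p}{2-p}}\Big).$$
*For $4T\le N\le e^T$, this is unimprovable up to powers of $\log T$. For $p\ge1$ and $N\ge4T$, the worst-case regret is linear.*

### 5.4. Model-free Reinforcement Learning

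Agarwal et al. (2024) use F-design for one-step exploration in MDPs of horizon $H$ and Bellman rank $\mathsf{br}$. Corollary 3.2 replaces their design assumption by an entropy assumption.

**Corollary 5.5.** *Let $\mathcal F$ be a finite class satisfying realizability, Bellman factorization and Bellman completeness (Agarwal et al., 2024, Assumptions 5.4–5.6). Suppose that $\mathrm{conv}(\mathcal F^h_z)\in\mathfrak C_p$ for every step $h$ and state $z$, where $p<1$. If $T\ge\log^2(|\mathcal F|T)$, their algorithm outputs $T$ policies whose expected suboptimalities sum to*
$$\mathcal O_p\big(\log(|\mathcal F|T)\sqrt{\mathsf{br}\,H}\;T^{1/(2-p)}\big).$$

## 6. Discussion

Below entropy $1/\epsilon$, convex classes need no separate assumption for exploration. Our rates are worst-case over $\mathfrak C_p$, and the hard class depends on the sample size. Particular classes, such as Hölder balls, can be easier. Three questions remain open.

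**Computation.** The design of Theorem 3.1 takes $\mathcal O(d)$ calls to the argmax oracle in (1). We make no efficiency claim for the spectral design or for the estimator of Theorem 5.1.

**Sup-norm entropy.** Under the stronger assumption that the sup-norm entropy is at most $\epsilon^{-p}$, Lemma 3.4(a) shows that Corollary 3.2 remains sharp. So do Theorems 5.1 and 5.2 for $2/3\le p<1$. We do not know the exponent for $p<2/3$.

**Adversarial rewards.** We do not know whether Theorem 5.2 holds when an adversary picks a new reward function from $\mathcal F$ in every round.

## A. Related Works

**Non-linear design and the eluder dimension.** Agarwal et al. (2024) bound the F-condition number by the covering number and by the eluder dimension. Qin & Zhang (2026) extend F-design to regret minimization. Existing bounds on the eluder dimension mostly use generalized linear or kernel structure (Russo & Van Roy, 2013; Li et al., 2021). Huang et al. (2021) suggest that for convex classes it is useful only inside a reproducing kernel Hilbert space. Theorem 4.2 is consistent with this view, since (5) places $\mathcal{DF}$ in a ball for the kernel $\sum_i\omega_i^{2\beta-1}\phi_i\otimes\phi_i$.

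**Bandits over convex classes.** Chen et al. (2024) characterize convex classes up to polynomial factors through the Decision-Estimation Coefficient and a fractional covering number. Di et al. (2026) give a nearly tight local-entropy characterization for a fixed logging design. These results express the complexity of a given class through further quantities, whereas we ask what the entropy alone guarantees.

Both of our exponents occur in special cases. The first is the kernel bandit bound $\gamma_T\sqrt T$ with information gain $\gamma_T=T^{p/(2+p)}$ (Srinivas et al., 2010). The second is the rate for Besov balls of integrability one (Singh, 2021). We prove that no convex class is harder than the worse of these two.

**Entropy and widths.** Comparing determinants with entropy through the volume of a cross-polytope is a classical technique (Pietsch, 1980). The closest result to Theorem 3.1 is that of Ullrich (2025). For convex classes, it bounds the sup-norm error of recovery from $n$ noiseless samples by $n+1$ times the sup-norm entropy number. Theorem 3.1 needs only $L_2$ entropy and adds the optimal stability to noise.

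**Other techniques.** Criterion (3) combines ideas from Kiefer (1974) and from the extremal positions of Lewis (1979) and Figiel & Tomczak-Jaegermann (1979). Lemma D.1 uses K-convexity as in Milman & Pisier (1987). Katz-Samuels et al. (2020) use Gaussian width as a design criterion for linear bandits. Phased elimination and the testing arguments in our lower bounds are standard (Lattimore & Szepesvári, 2020). The proof of Theorem 5.4 follows the reduction to online regression of Foster & Rakhlin (2020) and Foster et al. (2021).

## B. Technical Tools

**Proposition B.1** (K-convexity; Pisier, 1989, Chapter 2). *Let $\|\cdot\|$ be a norm on $\mathbb R^j$, let $g\sim N(0,I_D)$, and let $F:\mathbb R^D\to\mathbb R^j$ be square integrable. Then $M=\mathbb E[F(g)g^\top]$ satisfies*
$$\mathbb E\|Mg\|^2\le C\log^2(1+j)\,\mathbb E\|F(g)\|^2.$$

**Proposition B.2** (Ledoux & Talagrand, 1991). *Let $S\subset\mathbb R^k$ be bounded.*

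*(a) (Sudakov.) $S$ has a Euclidean $r$-net of log-cardinality at most $Cw(S)^2/r^2$.*

*(b) (Contraction.) Multiplying the coordinates by numbers in $[0,1]$ does not increase $w(S)$.*

*(c) If $S$ is symmetric, every $u\in S$ has $\|u\|_2\le\sqrt{\pi/2}\,w(S)$.*

**Proposition B.3** (Bernstein; Boucheron et al., 2013, Theorem 2.10). *Let $X_1,\dots,X_n$ be i.i.d. with $\mathbb E|X_1|^k\le k!\,vb^{k-2}/2$ for all integers $k\ge2$. With probability at least $1-e^{-u}$, their average exceeds $\mathbb EX_1$ by at most $\sqrt{2vu/n}+bu/n$.*

**Proposition B.4** (van der Vaart & Wellner, 1996, Theorem 2.7.5). *The nondecreasing functions from $\mathbb R$ to $[0,1]$ have $L_2(\mu)$ entropy at most $C/\epsilon$, for every $\mu$.*

We also use that the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, and that $\log(1+u)\le u^a/a$ for $u\ge0$ and $a\in(0,1]$.

## C. Proofs from Section 3

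### C.1. Proof of Theorem 3.1

**Lemma C.1.** *Let $\mathcal F$ be convex with $\mathcal H(\mathcal F,\epsilon)\le d$. Let $M=(h_j(x_i))_{i,j\le n}$, where $h_j\in\mathcal{DF}$ and $x_i\in\mathcal X$. For every $\lambda\ge36n^2\epsilon^2$,*
$$\log\det(I+M^\top M/\lambda)\le4d+\log2.$$

**Proof.** Take a $k\times k$ submatrix $M'$, and let $\mu$ be the empirical distribution of its $k$ points. The class $\mathcal{DF}$ is covered by $e^{2d}$ balls of radius $2\epsilon$ in $L_2(\mu)$. Its restriction to the $k$ points is therefore covered by $e^{2d}$ Euclidean balls of radius $2\epsilon\sqrt k$.

This restriction is symmetric and convex, so it contains the cross-polytope spanned by the columns of $M'$. The cross-polytope has volume $2^k|\det M'|/k!$. Comparing volumes gives
$$|\det M'|\le k!\,e^{2d}(2\pi e\,\epsilon^2)^{k/2}.$$
Expand the determinant into principal minors and apply the Cauchy–Binet formula. Since $\binom nk k!\le n^k$,
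$$\det(I+M^\top M/\lambda)=\sum_{k=0}^n\lambda^{-k}\sum_{M'\text{ of size }k}(\det M')^2\le e^{4d}\sum_{k\ge0}\Big(\frac{2\pi e\,n^2\epsilon^2}\lambda\Big)^k\le2e^{4d}.\qquad\square$$

**Proof of Theorem 3.1.** (a) Let $n=10d$. Suppose that there is an eluder sequence of length $12n$ at a scale $\sigma\ge90d\epsilon$. The entries $h_j(x_i)$ with $i<j$ have squared sum at most $12n\sigma^2$. A uniformly random set of $n$ indices contains a given pair with probability at most $1/144$. So for some such set, the retained entries with $i<j$ have squared sum at most $n\sigma^2/12$.

Let $M$ be the corresponding $n\times n$ matrix. Write $M=L+U$, where $U$ is strictly upper triangular and $L$ is lower triangular. Then $\|U\|_{\mathrm F}^2\le n\sigma^2/12$ and $|\det L|>\sigma^n$.

Minkowski's determinant inequality gives $\det(I+L^\top L/\sigma^2)\ge2^n$. Also $L^\top L\preceq2M^\top M+2U^\top U$. For positive semidefinite $X$ and $Y$, concavity gives $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$. Since $\sigma^2/2\ge36n^2\epsilon^2$, Lemma C.1 yields
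$$n\log2\le\log\det(I+2M^\top M/\sigma^2)+n/6\le4d+\log2+n/6.$$
This is false for $n=10d$ and $d\ge1$.

(b) Let $\sigma^2=J\epsilon_0=8160d^2\epsilon^2$, so that $\sigma\ge90d\epsilon$. Let $v_t$ be the maximal value in (1) at step $t$. It is nonincreasing in $t$.

Suppose that $v_J>1$. Then for each $t\le J$, some $h_t\in\mathcal{DF}$ has
$$h_t(x_t)^2>\sigma^2+\sum_{s<t}h_t(x_s)^2.$$
If the sum exceeds $\sigma^2$, scale $h_t$ down until the sum equals $\sigma^2$. The scaled function lies in $\mathcal{DF}$ by convexity, and it still has $|h_t(x_t)|>\sigma$. This gives an eluder sequence of length $120d$, contradicting (a).

Hence $v_J\le1$, so $\|h\|_\infty^2\le J(\epsilon_0+\|h\|_\rho^2)$ on $\mathcal{DF}$. Taking square roots gives (2). $\square$

### C.2. Proof of Lemma 3.4

(a) Rounding towards zero to the lattice $\epsilon\mathbb Z^m$ gives a sup-norm $\epsilon$-cover. Its size is at most the number of $z\in\mathbb Z^m$ with $\|z\|_1\le t:=\tau/\epsilon$. For any $\lambda>0$, this number is at most $e^{\lambda t}(\sum_{j\in\mathbb Z}e^{-\lambda|j|})^m$. With $\lambda=\log(1+m/t)$, the logarithm of this bound is
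$$t\log(1+m/t)+m\log(1+2t/m)\le\frac{2\,t^pm^{1-p}}{p(1-p)}.$$
The right side equals $\epsilon^{-p}$ for $c_p=(p(1-p)/2)^{1/p}$.

(b) Every $f$ in the class equals $u-v$, where
$$u(i)=\sum_{j\le i}f_+(j)+\sum_{j<i}f_-(j),\qquad v(i)=\sum_{j<i}f_+(j)+\sum_{j\le i}f_-(j).$$
Both functions are nondecreasing with values in $[0,\tau]$. By Proposition B.4, the entropy is at most $4C\tau/\epsilon$, which is at most $1/\epsilon$ for a small constant $\tau$. The entropy vanishes for $\epsilon\ge1$, so it is at most $\epsilon^{-p}$ for all $p\ge1$.

(c) The class is bounded by $\tau\sqrt k\le1$. In $L_2(\mu)$ it is an ellipsoid with semi-axes $b_i$ satisfying $\sum_{i\le k} b_i^2=k\tau^2$. Discarding the axes with $b_i\le\epsilon/2$ costs $\epsilon/2$. By a volume comparison, the remaining ellipsoid has an $\epsilon/2$-net of size at most $\prod(6b_i/\epsilon)$, where the product is over the retained axes. By Jensen's inequality, the entropy is at most
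$$\frac1p\sum_i(6b_i/\epsilon)^p\le\frac kp(6\tau/\epsilon)^p.$$
Take $c_p=p^{1/p}/6$. $\square$

## D. Proofs from Section 4

**Lemma D.1.** *Let $\mathcal F\in\mathfrak C_p$. For every $\rho$ and every $A\in\mathcal M$, the singular values $\lambda_1\ge\lambda_2\ge\cdots$ of $M=\mathrm{diag}(\sqrt\rho)A$ satisfy*
$$\lambda_j\le C\log(1+j)\,j^{-1/p-1/2}.$$

**Proof.** By continuity, we may assume that $A=\mathbb E[\theta(g)g^\top]$. Fix $j$ with $\lambda_j>0$, and let the rows of $P$ be the top $j$ left singular vectors of $M$. Set
$$S=P\,\mathrm{diag}(\sqrt\rho)\,\mathcal{DF}\subset\mathbb R^j.$$
This set is symmetric, convex and compact. It spans $\mathbb R^j$ because $PM$ has rank $j$, so it is the unit ball of a norm.

Apply Proposition B.1 in this norm to $F(g)=P\,\mathrm{diag}(\sqrt\rho)\theta(g)$, which takes values in $S$. By Markov's inequality,
$$\mathbb P(PMg\in\ell S)\ge1/2\qquad\text{for }\ell=C\log(1+j).$$
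The Gaussian vector $PMg$ has density at most $(2\pi\lambda_j^2)^{-j/2}$. The entropy bound at scale $j^{-1/p}$ covers $S$ by $e^{2j}$ Euclidean balls of radius $2j^{-1/p}$. Therefore
$$\frac12\le(2\pi\lambda_j^2)^{-j/2}\,\ell^j\,e^{2j}\,(2j^{-1/p})^j\,(2\pi e/j)^{j/2}.$$
Taking $j$-th roots proves the claim. $\square$

**Proof of Theorem 4.2.** *Step 1: the feasible set.* The set $\mathcal M$ is symmetric, convex and compact. For $W\in\mathbb R^{D\times\mathcal X}$, optimizing $\theta(g)$ pointwise gives
$$\max_{A\in\mathcal M}\operatorname{tr}(WA)=\mathbb E\sup_{h\in\mathcal{DF}}\langle g,Wh\rangle.\tag{6}$$
This is positive unless $W$ vanishes on $E$. Hence $\mathcal M$ contains a neighborhood of zero in the space of matrices with columns in $E$.

By compactness, $\Phi$ has a maximizer. Let $(\rho,A)$ be any maximizer, with value $\Phi^*$, and let $\Sigma=A^\top\mathrm{diag}(\rho)A$.

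*Step 2: $\Sigma$ is nonsingular.* Suppose that it has rank $r<D$. By polar decomposition, $A=U\Lambda$, where $\Lambda\succeq0$ and the columns of $U$ are a Euclidean orthonormal basis of $E$. Choose $b>0$ with $bU\in\mathcal M$. For $\delta\in(0,1)$, consider the feasible pair
$$\rho_\delta=(1-\delta)\rho+\delta\,\mathrm{Unif}(\mathcal X),\qquad A_\delta=(1-\delta)A+\delta bU,$$
and let $\Sigma_\delta=A_\delta^\top\mathrm{diag}(\rho_\delta)A_\delta$.

First, $\Sigma_\delta\succeq(1-\delta)A_\delta^\top\mathrm{diag}(\rho)A_\delta=\Sigma+\mathcal O(\delta)$. The top $r$ eigenvalues of $\Sigma_\delta$ therefore contribute at least $\Phi^*-\mathcal O(\delta)$ to (3). Second,
$$\Sigma_\delta\succeq\frac\delta{|\mathcal X|}\big((1-\delta)\Lambda+\delta bI\big)^2\succeq\frac{b^2\delta^3}{|\mathcal X|}I.$$
Thus
$$\Phi(\rho_\delta,A_\delta)\ge\Phi^*-\mathcal O(\delta)+(b^2/|\mathcal X|)^{q/2}\,\delta^{3q/2}.$$
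Since $3q/2<1$, this exceeds $\Phi^*$ for small $\delta$, a contradiction. The constants in this step depend on the instance, but they enter no later bound.

*Step 3: the basis.* Write $\Sigma=\sum_i\lambda_i^2v_iv_i^\top$ with orthonormal $v_i$ and $\lambda_i>0$. Set
$$\phi_i=Av_i/\lambda_i,\qquad\omega_i=\lambda_i^q/\Phi^*.$$
The weights sum to one. The $D$ functions $\phi_i$ lie in $E$ and are orthonormal in $L_2(\rho)$, so they form a basis of $E$. In particular, every $h\in E$ satisfies $h=\sum_i\langle h,\phi_i\rangle_\rho\phi_i$ at all points of $\mathcal X$, including those outside the support of $\rho$.

*Step 4: first-order conditions.* By Step 2, $\Phi$ is differentiable at the maximizer, with differential $\frac q2\operatorname{tr}(\Sigma^{q/2-1}d\Sigma)$. Moving $\rho$ towards the point mass at $x$ gives
$$\Phi^*\ge a_x^\top\Sigma^{q/2-1}a_x=\sum_i\lambda_i^q\phi_i(x)^2,$$
which is (4).

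Moving $A$ towards any $A'\in\mathcal M$ gives $\operatorname{tr}(WA')\le\Phi^*$, where $W=\Sigma^{q/2-1}A^\top\mathrm{diag}(\rho)$. We have $v_i^\top Wh=\lambda_i^{q-1}\langle h,\phi_i\rangle_\rho$. By (6) and rotation invariance,
$$\mathbb E\sup_{h\in\mathcal{DF}}\sum_ig_i\lambda_i^{q-1}\langle h,\phi_i\rangle_\rho\le\Phi^*.$$
Now $\lambda_i^{q-1}=(\omega_i\Phi^*)^{1-1/q}$ and $1-1/q=1/2-\beta$. The left side of (5) is therefore at most $(\Phi^*)^{1/q}$.

*Step 5: the value.* Let $\eta=1/p-\beta$, so that $(1/p+1/2)q=1+q\eta$. By Lemma D.1,
$$\Phi^*\le C\sum_{j\ge1}\log^q(1+j)\,j^{-1-q\eta}\le C_p\,\eta^{-1-q}.$$
Since $1/q\le1/p+1/2$ and $\eta\le1/p$, we obtain $(\Phi^*)^{1/q}\le C_p\eta^{-(1/p+3/2)}$. $\square$

## E. Proofs from Section 5

### E.1. Upper Bound for Confidence Bands

**Proof of Theorem 5.1(a).** If $\mathcal F$ is a singleton there is nothing to prove. Let
$$\kappa=\max\Big\{\frac{4p}{2-p},\frac p{1-p}\Big\},\qquad\text{so that}\qquad1/\alpha(p)=2+\kappa.$$
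Fix $\sigma\in(0,1/2]$. Apply Theorem 4.2 with
$$\beta=1/p-\eta,\qquad\eta=\min\big\{(1/p-1)/2,\ 1/\log(1/\sigma)\big\}.$$
Then $B$ is polylogarithmic in $1/\sigma$, and we may assume $B\ge1$. Put $R=B/\sigma$.

*Blocks.* For $m\in\{1,2,4,\dots\}$, let $I_m=\{i:\frac1{2m}<\omega_i\le\frac1m\}$, and let
$$K_m=\big\{(\langle h,\phi_i\rangle_\rho)_{i\in I_m}:h\in\mathcal{DF}\big\}.$$
The weights sum to one, so $|I_m|\le2m$. By (4) and Cauchy–Schwarz,
$$\Big\|\sum_{i\in I_m}u_i\phi_i\Big\|_\infty\le\sqrt{2m}\,\|u\|_2.\tag{7}$$
By (5) and Proposition B.2(b), $w(K_m)\le Bm^{1/2-\beta}$.

Proposition B.2(c) and (7) show that block $m$ of any $h\in\mathcal{DF}$ has sup-norm at most $2Bm^{1-\beta}$. The blocks with $m>m_*:=R^{1/(\beta-1)}$ thus contribute at most $C_p\sigma$ in total, and we discard them. The number of remaining blocks is $L=\mathcal O_p(\log(1/\sigma))$.

For $m\le m_*$, let $\mathcal N_m$ be a smallest $\sigma/\sqrt m$-net of $K_m$. The volume bound and Sudakov's inequality give
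$$\log|\mathcal N_m|\le C\min\{m\log R,\ R^2m^{2-2\beta}\}.\tag{8}$$

*Estimator.* Fix $f_0\in\mathcal F$. Draw $x_1,\dots,x_n$ i.i.d. from $\rho$, and set
$$\widetilde c_i=\frac1n\sum_{t\le n}\phi_i(x_t)\,(y_t-f_0(x_t)).$$
In each retained block, let $\widehat c^{(m)}$ be the point of $\mathcal N_m$ nearest to $\widetilde c^{(m)}=(\widetilde c_i)_{i\in I_m}$. Output $\widehat f=f_0+\sum_{m\le m_*}\sum_{i\in I_m}\widehat c^{(m)}_i\phi_i$.

*Error in one block.* Fix $m$ and drop the superscript. Let $c\in K_m$ be the coefficient vector of $f^\star-f_0$. Let $c'\in\mathcal N_m$ be within $r=\sigma/\sqrt m$ of $c$, and let $\zeta=\widetilde c-c$, which has mean zero. Let $Z\ge0$ be the least number such that
$$\langle u-c',\zeta\rangle\le Z\|u-c'\|_2\qquad\text{for all }u\in\mathcal N_m.$$
Expanding $\|\widehat c-\widetilde c\|_2^2\le\|c'-\widetilde c\|_2^2$ gives
$$\|\widehat c-c\|_2^2\le r^2+2\langle\widehat c-c',\zeta\rangle\le r^2+2Z(\|\widehat c-c\|_2+r).$$
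Hence $\|\widehat c-c\|_2\le r+2Z$.

For a unit vector $v$, the function $\psi=\sum_{i\in I_m}v_i\phi_i$ has $\|\psi\|_\rho=1$ and $\|\psi\|_\infty\le\sqrt{2m}$. The noise is sub-Gaussian and $|f^\star-f_0|\le2$, so
$$\mathbb E|\psi(x)(y-f_0(x))|^k\le C^kk!\,(2m)^{(k-2)/2}\qquad(k\ge2).$$
Let $u_m=\log|\mathcal N_m|+\log(L/\delta)$. By Proposition B.3 and a union bound, with probability at least $1-\delta/L$,
$$Z\le C\big(\sqrt{u_m/n}+\sqrt m\,u_m/n\big).$$
If $n\ge mu_m/\sigma^2$, this gives $Z\le C\sigma/\sqrt m$. By (7), the block then has sup-norm error at most $C\sigma$.

Summing over blocks, $\|\widehat f-f^\star\|_\infty\le C_p\sigma\log(1/\sigma)$ with probability at least $1-\delta$, provided that $n\ge\sigma^{-2}\max_{m\le m_*}mu_m$.

*Sample size.* Let $m_0=R^{2/(2\beta-1)}$, which is at most $m_*$. For $m\le m_0$ we have $m^2\le m_0^2$. On $[m_0,m_*]$, the monomial $R^2m^{3-2\beta}$ lies between its endpoint values $m_0^2$ and $m_*$. Therefore (8) gives
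$$\max_{m\le m_*}mu_m\le C\big(\log R+\log(L/\delta)\big)\max\big\{R^{4/(2\beta-1)},\,R^{1/(\beta-1)}\big\}.$$
At $\beta=1/p$ the two exponents are $4p/(2-p)$ and $p/(1-p)$. Our choice of $\beta$ changes them by $\mathcal O_p(\eta)$, and $\sigma^{-\eta}\le e$. So $n=\widetilde{\mathcal O}(\sigma^{-2-\kappa})\log(1/\delta)$ suffices. Take $\sigma=c_p\epsilon/\log(1/\epsilon)$ with $c_p$ small enough. $\square$

### E.2. Upper Bound for Bandits

**Proof of the upper bound in Theorem 5.2.** Assume $p<1$, since otherwise the bound is trivial. Let $\mathcal X_1=\mathcal X$ and $l_0=\lceil\alpha(p)\log_2T\rceil$.

In phase $l=1,\dots,l_0$, apply Theorem 5.1(a) to the restriction of $\mathcal F$ to $\mathcal X_l$, with accuracy $2^{-l}$ and $\delta=T^{-2}$. Let $\mathcal X_{l+1}$ contain the actions whose estimate is within $2\cdot2^{-l}$ of the largest estimate. After phase $l_0$, play any surviving action. Stop whenever the horizon is reached.

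With probability at least $1-l_0/T^2$, all estimates are accurate. On this event an optimal action always survives, and every action in $\mathcal X_l$ has gap at most $8\cdot2^{-l}$. The regret is therefore at most
$$\sum_{l\le l_0}8\cdot2^{-l}\,\widetilde{\mathcal O}(2^{l/\alpha(p)})+4T2^{-l_0}+2=\widetilde{\mathcal O}(T^{1-\alpha(p)}).\qquad\square$$

### E.3. Lower Bounds

**Proof of Theorem 5.1(b) and of the lower bound in Theorem 5.2.** Let $n$ be the number of rounds. The queries may be adaptive.

*Needles.* Use $\mathcal F^{\mathsf{ndl}}_{m,\tau}$ with $m\ge4$ and $n\tau^2\le m/4$. Let $P_i$ be the law of the interaction under $\tau e_i$, and $P_0$ its law under the zero function. By the chain rule,
$$\frac1m\sum_i\mathrm{KL}(P_0\|P_i)=\frac{n\tau^2}{2m}\le\frac18.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. For uniformly random $i$, any guess of $i$ is therefore correct with probability at most $1/m+1/4\le1/2$.

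Taking each query as the guess gives regret at least $n\tau/2$. Taking a maximizer of $\widehat f$ as the guess gives expected sup-norm error at least $\tau/4$.

For $p<1$, take $m=\max\{4,\lceil(4n)^{p/(2-p)}\rceil\}$ in Lemma 3.4(a). Then $n\tau^2\le m/4$ and $\tau=\Omega_p(n^{-(1-p)/(2-p)})$. For $p\ge1$, take $m=4n$ in Lemma 3.4(b), so that $\tau$ is constant.

*Cube.* For $p<1$, use Lemma 3.4(c) with $k=\lceil(4n)^{p/(2+p)}\rceil$. Let $\Delta=\tau/\sqrt k$, so that $n\Delta^2\le1/4$. Consider $f_v(x)=\Delta\langle v,x\rangle$ with $v$ uniform on $\{\pm1\}^k$.

If $v$ and $v'$ differ in one coordinate, the corresponding laws of the interaction have KL divergence $2n\Delta^2\le1/2$. Their total variation distance is thus at most $1/2$. Any guess of $v$ errs in each coordinate with probability at least $1/4$, so its expected Hamming error is at least $k/4$.

An action $x$ has gap $2\Delta\,\mathrm{Ham}(x,v)$, so the regret is at least $n\Delta k/2$. Also $\|f_v-f_{v'}\|_\infty=2\Delta\,\mathrm{Ham}(v,v')$. Decoding $\widehat f$ to the nearest $f_{v'}$ shows that the expected sup-norm error is at least $\Delta k/4$. Finally,
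$$\Delta k=c_pk^{1/2-1/p}=\Omega_p\big(n^{-(2-p)/(4+2p)}\big).$$
The larger of the two lower bounds has exponent $\alpha(p)$. $\square$

### E.4. Proof of Corollary 5.3

Fix $\mu$ and $\epsilon\le1$. Consider an $\epsilon$-separated subset of $\mathcal F$, of size $M$, inside an $L_2(\mu)$ ball of radius $2\epsilon$. Take $n=\lceil(8C_1/\epsilon^2)^{1/r}\rceil$. By Markov's inequality, the assumed estimator identifies each member with probability at least $1/2$.

Under the uniform prior, the mutual information between the member and the sample is at most $2n\epsilon^2$. Fano's inequality gives
$$\log M\le4n\epsilon^2+2\log2=\mathcal O(\epsilon^{-p}),\qquad p=2/r-2\in(0,1).$$
Hence $\mathcal H(\mathcal F,\epsilon)\le\mathcal H(\mathcal F,2\epsilon)+\mathcal O(\epsilon^{-p})$. The entropy vanishes for $\epsilon\ge1$, so summing over dyadic scales gives $\mathcal H(\mathcal F,\epsilon)=\mathcal O(\epsilon^{-p})$. Rescale and apply Theorem 5.2.

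For $r=2/3$, use the classes of Lemma 3.4(b). Least squares over a net gives them risk $\mathcal O(n^{-2/3})$, uniformly in $m$ and $\mu$. By Appendix E.3, their worst-case regret is linear. $\square$

### E.5. Proof of Theorem 5.4

*Estimation.* Give each $f\in\mathcal F$ the weight
$$\exp\Big(-\frac14\sum_{s<t}\big[(f(z_s,a_s)-y_s)^2-(f^\star(z_s,a_s)-y_s)^2\big]\Big).$$
Let $W_t$ be the total weight and $\widehat f_t$ the weighted average. The terms involving $f^\star$ cancel on normalization, so the learner can compute $\widehat f_t$.

If $u=f(z_t,a_t)-f^\star(z_t,a_t)$, the weight of $f$ is multiplied in round $t$ by a factor with conditional mean at most $e^{-u^2/8}\le1-u^2/16$. We have $W_1\le N$ and $W_{T+1}\ge1$. Jensen's inequality therefore gives
$$\mathbb E\sum_t\big(\widehat f_t(z_t,a_t)-f^\star(z_t,a_t)\big)^2\le16\log N.\tag{9}$$

*Exploration.* Fix $\sigma\in(0,1]$ and a round, and suppress the context. Both $\widehat f$ and $f^\star$ lie in $\mathrm{conv}(\mathcal F_z)$. Let $h=f^\star-\widehat f$ and $\Delta(a)=\max\widehat f-\widehat f(a)$.

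For $0\le l\le L=\lceil\log_2(2/\sigma)\rceil$, let $\mathcal A_l=\{a:\Delta(a)\le2^l\sigma\}$. Corollary 3.2 gives a design $\rho_l$ on $\mathcal A_l$, computed from the class alone, such that
$$\max_{\mathcal A_l}|h|\le\sigma+\sqrt V\|h\|_{\rho_l},\qquad1\le V=\mathcal O_p(\sigma^{-p/(1-p)}).$$
The learner draws its action from the mixture $\pi$ that gives weight $2^{-l-1}$ to $\rho_l$ and the remaining weight to a maximizer of $\widehat f$. If $a^\star$ is an optimal action, the regret of this round is
$$h(a^\star)-\Delta(a^\star)+\mathbb E_\pi\Delta-\mathbb E_\pi h.$$
Here $\mathbb E_\pi\Delta\le(L+1)\sigma/2$ and $-\mathbb E_\pi h\le\sigma+\|h\|_\pi^2/\sigma$.

Let $l$ be the least index with $a^\star\in\mathcal A_l$, so that $2^{l-1}\sigma\le\Delta(a^\star)+\sigma$. By the AM–GM inequality,
$$h(a^\star)\le\sigma+\sqrt{2^{l+1}V}\,\|h\|_\pi\le\sigma+2^{l-1}\sigma+V\|h\|_\pi^2/\sigma.$$
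The regret of the round is thus at most $(L+4)\sigma+2V\|h\|_\pi^2/\sigma$. By (9), the total regret is at most
$$(L+4)\sigma T+\mathcal O_p(\sigma^{-1/(1-p)})\log N.$$
Take $\sigma=(\log N/T)^{(1-p)/(2-p)}$. If this exceeds one, the claimed bound is trivial.

*Lower bound.* Let $k=\lfloor\log N/\log(4T)\rfloor$, which lies between $1$ and $T$, and let $n=\lfloor T/k\rfloor$. Present each of $k$ contexts $n$ times, and use a context with zero rewards in the remaining rounds. Give the $k$ contexts independent needle instances from Appendix E.3, each tuned to $n$ rounds.

Since $m\le4n$, the class has $m^k\le N$ elements. Observations at one context are independent of the needles at the others, so the lower bounds add. For $p<1$ the regret is at least
$$kn\cdot\Omega_p\big(n^{-\frac{1-p}{2-p}}\big)=\Omega_p\big(T^{\frac1{2-p}}k^{\frac{1-p}{2-p}}\big).$$
For $p\ge1$ it is $\Omega(T)$. $\square$

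### E.6. Proof of Corollary 5.5

Let $\ell=\log(|\mathcal F|T)$. We use Proposition F.9 of Agarwal et al. (2024), with the uniform prior on $\mathcal F$ and learning rate $\eta=c/\ell$. It states that if $\mathcal V^*(\mathcal F^h_z;\epsilon_0)\le V$ for all $h$ and $z$, then for any $\lambda\le\eta$ the expected suboptimalities sum to
$$\mathcal O\Big(\frac{\log|\mathcal F|}\lambda+\frac{T\lambda\,\mathsf{br}\,HV}\eta+\frac{T\epsilon_0\eta}\lambda\Big).$$
The F-condition number is monotone in the class, so Corollary 3.2 allows $\epsilon_0=1/T$ and $1\le V=\mathcal O_p(T^{p/(2-p)})$. Take $\lambda=\eta\ell/\sqrt{T\,\mathsf{br}\,HV}$, which is at most $\eta$ because $T\ge\ell^2$. Each term is then $\mathcal O(\ell\sqrt{T\,\mathsf{br}\,HV})$, and $\sqrt{TV}=\mathcal O_p(T^{1/(2-p)})$. $\square$
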